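\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Cor}{Corollary}

\title{Optimal variable selection in discriminant analysis for mixed variables
when cells may outnumber observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\large\bf Abstract}\\[2mm]
We study the selection of continuous variables in discriminant analysis with several groups, when binary
variables divide the population into $M$ cells. Only fourth moments are required, and the distributions in
different cells are unrelated. If at most $s$ of the $p$ continuous variables are relevant, we determine the
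sample size needed for exact selection as a function of $M$, $p$, the signal strength and the error
probability, up to factors depending only on $s$ and a conditioning constant. For fixed $p$ and a fixed small
signal, uniformly consistent selection from $n$ observations is possible if and only if
$M=o(n^{1+1/(4s+4)})$ when $s<p$, and if and only if $M=o(n^{1+1/(4p+2)})$ when $s=p$. In particular, almost
all cells may be empty. The method that attains these limits uses neither $s$ nor the signal strength.

\medskip
\noindent{\bf Keywords:} Variable selection; Discriminant analysis; Mixed variables; Empty cells; Minimax rates

\noindent{\bf MSC:} 62H30; 62C20

\section{Introduction}

When observations consist of $p$ continuous and $d$ binary variables, it is customary to carry out
discriminant analysis within each of the $M=2^d$ cells that the binary variables define. This practice comes
from the location model (Olkin and Tate 1961, Krzanowski 1975), for which selection procedures were given by
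Daudin (1986) and Mahat et al.\ (2007), among others. Building on Nkiet (2012), Mbina Mbina, Nkiet and
Eyi-Obiang (2017) defined the set $I_1$ of relevant continuous variables for any number of groups, with no
parametric model. Their main theorem says that $I_1$ can be estimated consistently under finite fourth moments.
It concerns one fixed distribution and gives no rate. Moreover, their estimator inverts a sample covariance
matrix in every cell, so it needs more than $pM$ observations. Later work on large $M$ borrows information
from neighbouring cells: Jiang et al.\ (2021) let $p$ and $d$ diverge, for two Gaussian groups whose
parameters vary smoothly across cells. Sharp selection results are known for Gaussian groups in a single cell
(Gaynanova and Kolar 2015). In multi-task regression, a common support can be found from few observations per
task when the design has a known Gaussian law (Ramesh et al.\ 2021), or when the coefficients are random
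perturbations of one vector (Wang and Honorio 2020). For many unrelated cells, the closest result we know is
that of Canonne et al.\ (2018). They found the sample size for testing conditional independence of two binary
variables given $M$ strata, which is of order $M^{6/7}$ at fixed separation.

This paper determines how many observations are needed to recover $I_1$ in the distribution-free setting of
Mbina Mbina et al.\ (2017). Suppose that $|I_1|\le s$ and that each relevant variable has strength at least
$\theta$. We show that selection with error probability $\delta$ is possible precisely when, up to constants,
\[
n\theta\ \gtrsim\ L+M^{1-1/k_*}\big(\min(n,M)\,L\big)^{1/(2k_*)},\qquad
L=\log\frac{2p}{\delta},\quad k_*=\min(2s+3,\,2p+2).
\]
Nothing is assumed about cell probabilities, group probabilities or smoothness across cells, and the constants
do not depend on the number of groups. The integer $k_*$ is the number of observations that a cell must
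contain before it can, in the worst case, favour one candidate set over another.

Section 2 defines the model and a criterion for comparing two sets of variables, and Section 3 estimates this
criterion. Section 4 gives the selection rule and its error bound. Section 5 gives the matching lower bound,
and the proofs are collected in Section 6.

Several ingredients come from earlier work. From Canonne et al.\ (2018) we take the weighted sum of unbiased
cellwise estimators whose variance is controlled by their mean, and the lower bound scheme in which heavy cells
hide light cells with matched moments. The determinant identity (\ref{gram}) is classical (see Pronzato et al.\
2017). Heavy tails are handled by truncation in the manner of Catoni (2012) and by majority votes over blocks
(see Devroye et al.\ 2016, Joly and Lugosi 2016). Selection by pairwise tests goes back to Le Cam and Birg\'e
(see Birg\'e 2006), and moment matching by quadrature or duality is standard (see Wu and Yang 2020). The new
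elements are a comparison statistic of order $2s+3$, a cell score with exponential bounds at every signal
level, and a construction of $p-s+1$ hypotheses that all agree on samples of size $2s+2$.

\section{Statement of the problem}

Let $X=(X^{(1)},\dots,X^{(p)})^T$ be the continuous variables, $U\in\{1,\dots,M\}$ the cell and
$Z\in\{1,\dots,q\}$ the group, where $q\ge2$ and $M$ is any positive integer. Put $I=\{1,\dots,p\}$,
$p_m=P(U=m)$ and $\mathbf Z=(\ind_{\{Z=1\}},\dots,\ind_{\{Z=q\}})^T$. Cells with $p_m=0$ are ignored. Given
$U=m$, let $\mu_m$ and $V_m$ be the mean and covariance matrix of $X$, and let $C_m$ be the $p\times q$
covariance matrix of $X$ and $\mathbf Z$. Writing $b_{j|m}$ for the $j$-th row of $V_m^{-1}C_m$, we define
\[
\theta_j=\sum_{m=1}^Mp_m\|b_{j|m}\|^2,\qquad I_1=\{j\in I:\theta_j>0\}.
\]
This is the set $I_1$ of Mbina Mbina et al.\ (2017). Indeed, the $\ell$-th column of $C_m$ is
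$P(Z=\ell|U=m)\{\E(X|Z=\ell,U=m)-\mu_m\}$. Hence the discriminant directions of cell $m$ with non-zero
eigenvalue span the range of $V_m^{-1}C_m$, and $I_1$ is the union of their supports over all cells.

For $1\le s\le p$, $\kappa\ge1$ and $0<\theta\le1$, let $\cP(s,\kappa,\theta)$ be the class of laws of
$(X,U,Z)$ such that:

\medskip
\textit{(A1)} each $V_m$ is invertible, and its principal submatrices of order at most $2s+1$ have all their
eigenvalues at least $1/\kappa$;

\medskip
\textit{(A2)} $\E\big((X^{(j)}-\mu_m^{(j)})^4\,|\,U=m\big)\le\kappa^2$ for all $j$ and $m$;

\medskip
\textit{(A3)} $|I_1|\le s$, and $\theta_j\ge\theta$ for every $j\in I_1$.

\medskip
\noindent Every law with $\E\|X\|^4<\infty$ and invertible $V_m$ belongs to such a class. Throughout, we put
\begin{equation}\label{info}
k_*=\min(2s+3,\,2p+2),\qquad H=\min(n,M),\qquad
\cJ=\min\left\{n\theta,\ \frac{(n\theta)^{2k_*}}{M^{2k_*-2}H}\right\},
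\end{equation}
where $n$ is the sample size. Thus $k_*=2s+3$ if $s<p$, and $k_*=2s+2$ if $s=p$.

For $K\subset I$, let $X_K$ and $V_{K|m}$ be the corresponding subvector of $X$ and submatrix of $V_m$, with
$\det V_{\varnothing|m}=1$. Consider the residual variance
\[
\rho_{K|m}=\min_{a,B}\E\big(\|\mathbf Z-a-BX_K\|^2\,|\,U=m\big)\in[0,1].
\]
We compare two sets $J$ and $K$ by the criterion
\[
D_{J,K|m}=\det V_{J|m}\,\det V_{K|m}\,(\rho_{K|m}-\rho_{J|m}),
\]
which is positive when $J$ predicts the group better than $K$ in cell $m$. The determinants remove all matrix
inverses, and this will allow unbiased estimation. A pair $(J,K)$ is called \emph{admissible} if $J\ne K$,
$|J\cup K|\le2s+1$, and either $K\subset J$ or $I_1\in\{J,K\}$.

\begin{Prop}\label{prop1}
Consider a law in $\cP(s,\kappa,\theta)$.
\begin{enumerate}
\item[(i)] We have $D_{J,I_1|m}\le0$ for all $J$ and $m$.
\item[(ii)] If $K\neq I_1$ and $|K|\le|I_1|$, there is an admissible pair $(J,K)$ with $|J|\le|K|+1$ and
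$|J|+|K|+3\le k_*$ such that $D_{J,K|m}\ge0$ for all $m$ and
$\sum_mp_mD_{J,K|m}\ge\theta/(s\kappa^{k_*})$.
\end{enumerate}
\end{Prop}

\section{Estimating the criterion}

We observe $n$ independent copies of $(X,U,Z)$, of which $N_m$ fall in cell $m$. In this section $J\ne K$ are
fixed, and $k=|J|+|K|+3\ge4$.

\subsection{Unbiased estimators within a cell}

If $\xi_1,\dots,\xi_r$ are independent copies of a square integrable vector $\xi\in\R^r$, then expansion of
the determinant gives
\begin{equation}\label{gram}
\E\big[\det(\xi_1,\dots,\xi_r)^2\big]=r!\,\det\E(\xi\xi^T).
\end{equation}
For observations $(x_i,z_i)$, define kernels of orders $|K|+1$ and $|K|+2$ by
\[
a_K=\frac{\det\big[(1,x_{i,K}^T)_{i\le|K|+1}\big]^2}{(|K|+1)!},\qquad
a'_K=\sum_{\ell=1}^q\frac{\det\big[(1,x_{i,K}^T,\ind_{\{z_i=\ell\}})_{i\le|K|+2}\big]^2}{(|K|+2)!}.
\]
By (\ref{gram}) and the Schur complement formula, their means in cell $m$ are $\det V_{K|m}$ and
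$\rho_{K|m}\det V_{K|m}$. Let $h$ be the symmetrization of $a_Ja'_K-a'_Ja_K$, where the two factors of each
product use disjoint observations. Then $h$ has order $k$ and mean $D_{J,K|m}$. For a set $\mathcal B$ of
$N\ge k$ observations from one cell, put
\[
T(\mathcal B)=\frac N{\Lambda_k}\binom Nk^{-1}\sum_{\mathcal A\subset\mathcal B,\ |\mathcal A|=k}h(\mathcal A),
\qquad\Lambda_k=(10k\kappa)^{k+1}.
\]

\subsection{Combining the cells}

The statistic $T$ may have only two moments, so we transform it before summing over cells. Given
$\delta\in(0,1)$, put
\[
L_k=\log\frac{(2p)^k}\delta,\qquad\lambda=\min\big(1,\sqrt{L_k/H}\big),\qquad\psi(x)=\max(-1,\min(x,1)).
\]
Consider a cell with $N_m\ge k$, and let $T_m$ be the value of $T$ on all its observations. For each integer
$r$ with $1/\lambda\le r\le N_m/k$, form $r$ disjoint blocks of $\lfloor N_m/r\rfloor$ consecutive
observations of the cell. We say that $r$ \emph{qualifies} if $T>1/16$ on at least half of these blocks. Let
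$G_m$ be the largest $r$ that qualifies, or $0$ if there is none. Then set
\[
S_m=\tfrac12\big(\psi(\lambda T_m)+G_m\big),\qquad\Gamma_{J,K}=\sum_{m:\,N_m\ge k}S_m .
\]
The first term of $S_m$ accumulates weak evidence from many cells. The second recovers the strong evidence
that truncation would discard. Let $\varphi_k(x)=x\min(1,x/M)^{k-1}$.

\begin{Prop}\label{prop2}
There is a constant $A_k$, depending only on $k$, such that the following holds for every law in
$\cP(s,\kappa,\theta)$ and every admissible pair $(J,K)$.
\begin{enumerate}
\item[(i)] If $D_{J,K|m}\le0$ for all $m$, then $P(\Gamma_{J,K}>2L_k)\le e^{-L_k}$.
\item[(ii)] If $D_{J,K|m}\ge0$ for all $m$, and $x=n\Lambda_k^{-1}\sum_mp_mD_{J,K|m}$ satisfies
$\varphi_k(x)\ge A_k\max(L_k,\sqrt{HL_k})$, then $P(\Gamma_{J,K}\le2L_k)\le3e^{-L_k}$.
\end{enumerate}
\end{Prop}

\section{Selection of variables}

\subsection{Estimation of $I_1$}

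We say that $J$ \emph{beats} $K$ if
\[
J\ne K,\qquad|J|\le|K|+1,\qquad\Gamma_{J,K}>2L_{|J|+|K|+3}.
\]
Examine the subsets of $I$ by increasing size, in lexicographic order within each size. Let $\widehat I_1$ be
the first one that is not beaten, or $I$ if there is none. The only tuning constants are $\kappa$ and
$\delta$. When the search stops at $I_1$, it has made $O(p^{2s+1})$ comparisons, so its cost is polynomial in
$n$, $p$ and $q$ for fixed $s$.

\subsection{Error bound and consistency}

\begin{Theorem}\label{upper}
For each $s\ge1$ there is a constant $C_s$ with the following property. For all $n,M\ge1$, $p\ge s$, $q\ge2$,
$\kappa\ge1$, $\theta\in(0,1]$ and $\delta\in(0,1)$, the condition
\[
\cJ\ge(2\kappa)^{C_s}\log(2p/\delta)
\]
implies that $P(\widehat I_1\ne I_1)\le\delta$ for every law in $\cP(s,\kappa,\theta)$.
\end{Theorem}

Under the hypotheses of Mbina Mbina et al.\ (2017), this gives strong consistency with no knowledge of the
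distribution.

\begin{Cor}\label{strong}
Fix a law with $\E\|X\|^4<\infty$ and invertible matrices $V_m$, and compute $\widehat I_1$ with
$\kappa=\log(en)$ and $\delta=(n+1)^{-2}$. Then, almost surely, $\widehat I_1=I_1$ for all large $n$.
\end{Cor}

Indeed, the law belongs to $\cP(p,\log(en),\theta)$ for a fixed $\theta>0$ and all large $n$, while $\cJ$
grows linearly in $n$. So Theorem \ref{upper} and the Borel--Cantelli lemma apply.

\section{Optimality of the method}

\subsection{A lower bound}

\begin{Theorem}\label{lower}
For each $s\ge1$ there are positive constants $\kappa_0,\theta_0,c_s$ with the following property. Let
$n,M\ge1$, $p\ge s$, $q\ge2$, $\kappa\ge\kappa_0$, $0<\theta\le\theta_0$ and $0<\delta\le1/4$. Suppose that
some selection rule returns $I_1$ with probability at least $1-\delta$ for every law in
$\cP(s,\kappa,\theta)$ under which $X$ has a Lebesgue density. Then
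\[
\cJ\ge c_s\log(2p/\delta).
\]
\end{Theorem}

Solving the inequalities of Theorems \ref{upper} and \ref{lower} for $n$ gives the next statement.

\begin{Cor}\label{size}
Let $\kappa\ge\kappa_0$, $\theta\le\theta_0$, $\delta\le1/4$ and $L=\log(2p/\delta)$. Up to factors depending
only on $s$ and $\kappa$, the smallest sample size that allows error probability at most $\delta$ on
$\cP(s,\kappa,\theta)$ is
\[
\frac L\theta+\min\left\{\frac{(M^{2k_*-1}L)^{1/(2k_*)}}\theta,\
\left(\frac{M^{2k_*-2}L}{\theta^{2k_*}}\right)^{1/(2k_*-1)}\right\}.
\]
\end{Cor}

\subsection{Influence of the numbers of binary and continuous variables}

Fix $s$, $p$, $\kappa\ge\kappa_0$ and $\theta\le\theta_0$, and let $M$ and $q$ vary with $n$. By the two
theorems, a uniformly consistent rule exists if and only if $\cJ\to\infty$, that is,
\[
M=o\big(n^{1+1/(4s+4)}\big)\ \text{ if }s<p,\qquad M=o\big(n^{1+1/(4p+2)}\big)\ \text{ if }s=p.
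\]
If $p>s$ also varies, the sample size needed for a fixed error probability is of order
\[
\log p+M^{\frac{4s+4}{4s+5}}(\log p)^{\frac1{4s+5}}.
\]
Thus $M$ and $\log p$ can both be proportional to $n$, although only four moments are assumed. For $s=p=1$ we
have $k_*=4$, and the exponents $7/8$ and $6/7$ in Corollary \ref{size} are those of Canonne et al.\ (2018).

Our constants are large, and we do not determine the optimal dependence on $s$ and $\kappa$. In particular,
the theorems do not replace the Gaussian results for growing $s$ cited in the introduction.

\section{Proofs}

\subsection{Proof of Proposition \ref{prop1}}

We drop the cell index where possible. The best affine predictor of $\mathbf Z$ from $X$ involves only
$X_{I_1}$. So $\rho_{I_1}=\rho_I$, which gives (i).

For (ii), take $j_0\in I_1\setminus K$. The number $\rho_K-\rho_{I_1}$ is the mean squared norm of the
difference between the predictors based on $I_1$ and on $K$. This difference involves only the variables in
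$K\cup I_1$, and its coefficient on $X^{(j_0)}$ is $b_{j_0|m}$. By (A1) and (A3),
\begin{equation}\label{gap}
\sum_mp_m(\rho_{K|m}-\rho_{I_1|m})\ge\theta/\kappa.
\end{equation}
If $|K|=|I_1|$, take $J=I_1$. In this case $|I_1|<p$, so $|J|+|K|+3\le k_*$.

If $|K|<|I_1|$, let $\widetilde X$ be the residual of $X_{I_1\setminus K}$ after regression on $X_K$. Let
$\widetilde V$ be its covariance matrix and $\widetilde C$ its covariance with $\mathbf Z$, with rows
$\widetilde c_j$. By (A1) and (A2), $\|\widetilde V^{-1}\|\le\kappa$ and $\widetilde V_{jj}\le\kappa$. Hence
\[
\rho_K-\rho_{I_1}=\mathrm{tr}(\widetilde C^T\widetilde V^{-1}\widetilde C)
\le\kappa^2\sum_{j\in I_1\setminus K}\frac{\|\widetilde c_j\|^2}{\widetilde V_{jj}}
=\kappa^2\sum_{j\in I_1\setminus K}(\rho_K-\rho_{K\cup\{j\}}).
\]
By (\ref{gap}), some $J=K\cup\{j\}$ satisfies $\sum_mp_m(\rho_{K|m}-\rho_{J|m})\ge\theta/(s\kappa^3)$, and
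$|J|+|K|+3\le2s+2\le k_*$. In both cases the pair is admissible, and in every cell we have $\rho_J\le\rho_K$
and $\det V_J\det V_K\ge\kappa^{-(k_*-3)}$. This proves (ii). \qed

\subsection{Three auxiliary results}

In the first two lemmas the law belongs to $\cP(s,\kappa,\theta)$ and $(J,K)$ is admissible. We consider
$N\ge k$ independent observations from one cell, and write $D=D_{J,K|m}$ and $t=ND/\Lambda_k$.

\begin{Lemma}\label{variance}
We have $\E T=t$, $|t|\le N/(10k)$ and $\mathrm{Var}(T)\le10^{-5}(1+|t|)$.
\end{Lemma}

\begin{proof}
The kernels are invariant under translations of $X$, so we may assume $\mu_m=0$. Let $\|\cdot\|_2$ and
$\|\cdot\|_4$ denote $L^2$ and $L^4$ norms. Put $v=\det V_J\det V_K$. By Hadamard's inequality,
$|D|\le v\le\kappa^{k-3}$, which gives the bound on $t$.

The vector of the $q$ determinants in $a'_K$ is a sum of $(|K|+2)!$ terms. Each term is a unit vector
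multiplied by $|K|$ coordinates taken from distinct observations. So (A2) gives
$\|a'_K\|_2\le(|K|+2)!\,\kappa^{|K|}$, and likewise $\|a_K\|_2\le(|K|+1)!\,\kappa^{|K|}$. Therefore
\begin{equation}\label{hk}
\|h\|_2\le2\,k!\,\kappa^{k-3}.
\end{equation}

Let $h_1(o)$ be the mean of $h-D$ given that its first argument is $o=(x,z)$. If $Q$ is the law in the cell,
then $kh_1(o)$ is the derivative of $D$ along $(1-\epsilon)Q+\epsilon\delta_o$ at $\epsilon=0$. Let $R_K(o)$
be the residual of the best affine predictor of $\mathbf Z$ from $X_K$. The derivatives of $\log\det V_K$ and
of $\rho_K$ are $x_K^TV_K^{-1}x_K-|K|$ and $\|R_K(o)\|^2-\rho_K$. Thus $kh_1$ is the centred version of
\begin{equation}\label{infl}
D\big(X_J^TV_J^{-1}X_J+X_K^TV_K^{-1}X_K\big)+v\,\langle R_K-R_J,\,R_K+R_J\rangle .
\end{equation}
The first term has $L^2$ norm at most $k\kappa^2|D|$. For any matrix $B$, (A2) and (A1) give
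\[
\|BX_{J\cup K}\|_4^2\le k\kappa\,\mathrm{tr}(BB^T)\le k\kappa^2\|BX_{J\cup K}\|_2^2 .
\]
It follows that $\|R_J\|_4$ and $\|R_K\|_4$ are at most $\sqrt2+\sqrt k\,\kappa\le2\sqrt k\,\kappa$. Since the
pair is admissible, one of $R_J,R_K$ equals $R_{J\cup K}$. By Pythagoras' theorem,
$\|R_K-R_J\|_2^2=|\rho_K-\rho_J|=|D|/v$. So the second term of (\ref{infl}) has $L^2$ norm at most
$4k\kappa^2\sqrt{v|D|}$. Using $|D|\le v$, we obtain
\begin{equation}\label{h1}
\E h_1^2\le25\kappa^4v|D|\le25\kappa^{k+1}|D|.
\end{equation}

Two independent uniform $k$-subsets of $\{1,\dots,N\}$ meet with probability at most $k^2/N$. They share two
or more points with probability at most $k^4/(2N^2)$. The corresponding values of $h$ have covariance $0$ if
the subsets are disjoint, $\E h_1^2$ if they share one point, and at most $\E h^2$ otherwise. By (\ref{hk})
and (\ref{h1}),
\[
\mathrm{Var}(T)\le\frac{Nk^2\,\E h_1^2+\frac12k^4\,\E h^2}{\Lambda_k^2}
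\le\frac{25k^2}{(10k)^{k+1}}|t|+\frac{2k^4(k!)^2}{(10k)^{2k+2}}.
\]
Both coefficients are below $10^{-5}$ for $k\ge4$.
\end{proof}

\begin{Lemma}\label{score}
Let $S=\frac12(\psi(\lambda T)+G)$ be the score of the cell. If $t\le0$, then $\E e^S\le e^{\lambda^2}$. If
$t\ge0$, then $\E e^{-S}\le e^{\lambda^2-\lambda t/8}$.
\end{Lemma}

\begin{proof}
Let $T'$ be the statistic on the whole cell or on a block, and let $t'$ be its mean. Lemma \ref{variance} and
Chebyshev's inequality give
\begin{equation}\label{cheb}
P(T'>1/16)\le0.003\ \text{ if }t'\le0,\qquad P(T'\le t'/2)\le0.003\ \text{ if }t'\ge1/8 .
\end{equation}
Among $r$ independent events of probability at most $0.003$, at least half occur with probability at most
$2^r(0.003)^{r/2}\le e^{-2r}$.

Suppose first that $0\le\lambda t\le1/2$. Since $e^{-\psi(x)}\le1-x+x^2$ for all real $x$,
\[
\E e^{-\psi(\lambda T)}\le1-\lambda t+\lambda^2t^2+10^{-5}\lambda^2(1+t)\le e^{\lambda^2-\lambda t/4},
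\qquad\E e^{-G}\le1.
\]
Suppose next that $\lambda t>1/2$, so that $t>1/2$. The integer $r=\lceil2t\rceil$ satisfies
$1/\lambda\le r\le4t\le N/k$. On each of the $r$ blocks the statistic has mean at least $t/(2r)\ge1/8$, so $r$
fails to qualify with probability at most $e^{-2r}$. Together with (\ref{cheb}), this gives
\[
\E e^{-\psi(\lambda T)}\le e^{-1/4}+0.003\,e\le1,\qquad\E e^{-G}\le e^{-r}+e^{-2r}\le e^{-r/2}\le e^{-t}.
\]
In both cases the Cauchy--Schwarz inequality yields the second assertion.

Now let $t\le0$. The bounds for $\psi$ used only the mean and the variance of $T$. Applied to $-T$, they give
$\E e^{\psi(\lambda T)}\le e^{\lambda^2}$. Each $r$ qualifies with probability at most $e^{-2r}$, so
\[
\E e^G\le1+\sum_{r\ge1/\lambda}e^{-r}\le1+\frac{e^{-1/\lambda}}{1-e^{-1}}\le1+\lambda^2,
\]
where we used $x^2e^{-x}\le4e^{-2}$ for $x\ge0$. The Cauchy--Schwarz inequality completes the proof.
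\end{proof}

\begin{Lemma}\label{counts}
Let $\beta_1,\dots,\beta_M\in[0,1]$, $x=n\sum_mp_m\beta_m$ and $\Delta=\sum_m\beta_mN_m\ind_{\{N_m\ge k\}}$.
Then $\E e^{-\Delta}\le2\exp(-c\,\varphi_k(x))$, where $c>0$ depends only on $k$.
\end{Lemma}

\begin{proof}
Let $\Delta'$ be the same sum when the sample size is Poisson with mean $n/2$. That size is at most $n$ with
probability at least $1/2$, and adding observations cannot decrease the sum. Hence
$\E e^{-\Delta}\le2\E e^{-\Delta'}$. The counts in $\Delta'$ are independent Poisson variables with means
$\nu_m=np_m/2$.

For $N$ Poisson with mean $\nu$, put $f(\nu)=-\log\E\exp(-N\ind_{\{N\ge k\}})$. This function is continuous
and positive on $(0,\infty)$. It is equivalent to $(1-e^{-k})\nu^k/k!$ at $0$ and to $(1-e^{-1})\nu$ at
infinity. So $f(\nu)\ge c'\min(\nu,\nu^k)$ for some $c'=c'(k)>0$. With $x_m=\beta_m\nu_m$, Jensen's inequality
gives
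\[
-\log\E e^{-\Delta'}\ge\sum_m\beta_mf(\nu_m)\ge c'\sum_m\min(x_m,x_m^k).
\]
The $x_m$ sum to $x/2$, so those with $x_m\ge x/(4M)$ sum to at least $x/4$. The last sum is therefore at
least $4^{-k}\varphi_k(x)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop2}}

Condition on the cell labels of the $n$ observations. The scores $S_m$ are then independent, there are at most
$H$ of them, and $H\lambda^2\le L_k$. In case (i), Lemma \ref{score} gives $\E e^{\Gamma_{J,K}}\le e^{L_k}$,
and Markov's inequality applies.

In case (ii), put $\beta_m=D_{J,K|m}/\Lambda_k\in[0,1]$ and $y=L_k/\lambda=\max(L_k,\sqrt{HL_k})$. By Lemma
\ref{score}, the conditional probability of $\{\Gamma_{J,K}\le2L_k\}$ is at most
$\exp(3L_k-\lambda\Delta/8)$. This is at most $e^{-L_k}$ when $\Delta\ge32y$. Take $A_k=33/c$, with $c$ as in
Lemma \ref{counts}. Then $P(\Delta<32y)\le2e^{32y-33y}\le2e^{-L_k}$. \qed

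\subsection{Proof of Theorem \ref{upper}}

We first check that
\begin{equation}\label{phi}
\varphi_{k_*}(n\theta)\ge\max\big(\cJ,\sqrt{H\cJ}\big).
\end{equation}
If $n\theta\ge M$, the left side is $n\theta\ge\max(\cJ,H)$. If $n\theta<M$, its square is at least $H\cJ$ by
(\ref{info}), and $\cJ\le n\theta\le H$.

Let $K\ne I_1$ with $|K|\le|I_1|$, and take $J$ from Proposition \ref{prop1}(ii). Then $k\le k_*$, and the
number $x$ of Proposition \ref{prop2} is at least $an\theta$, where
$a=(s\kappa^{k_*}\Lambda_{k_*})^{-1}\le1$. By (\ref{phi}),
\[
\varphi_k(x)\ge\varphi_{k_*}(an\theta)\ge a^{k_*}\max\big(\cJ,\sqrt{H\cJ}\big).
\]
Since $L_k\le k_*\log(2p/\delta)$, the hypothesis of Proposition \ref{prop2}(ii) holds if $C_s$ is large
enough. So $K$ is unbeaten with probability at most $3\delta(2p)^{-|K|-3}$.

If $J\neq I_1$ and $|J|\le|I_1|+1$, then $(J,I_1)$ is admissible. By Propositions \ref{prop1}(i) and
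\ref{prop2}(i), $J$ beats $I_1$ with probability at most $\delta(2p)^{-|J|-3}$. Outside all these events,
$\widehat I_1=I_1$. There are at most $p^j$ sets of size $j$, so
\[
P(\widehat I_1\ne I_1)\le4\delta\sum_{j\ge0}p^j(2p)^{-j-3}\le\delta.
\]
This proves the theorem. \qed

\subsection{Distributions that agree on small samples}

In this subsection and the next, all constants depend only on $s$. Put $r=s+2$. Choose distinct non-zero
numbers $\tau_1,\dots,\tau_r\in[-1/2,1/2]$ with sum $0$, and let
\[
w_a(t)=\frac{1+\tau_at}r,\qquad\Omega(t)=\prod_{a=1}^rw_a(t).
\]
For $|t|\le1$, $w(t)$ is a probability vector with positive entries. Let $\zeta$ be the Legendre polynomial of
degree $s+1=r-1$. Its roots lie in $(-1,1)$, and it is orthogonal on $[-1,1]$ to all polynomials of degree at
most $s$. By partial fractions,
\[
g(t):=\frac{\zeta(t)}{\Omega(t)}=\sum_{a=1}^r\frac{c_a}{w_a(t)} .
\]
No $c_a$ is zero, because $\zeta(-1/\tau_a)\ne0$. Both signs occur, because $g$ has a zero in $(-1,1)$. We may
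suppose that $c_1>0>c_2$.

Let $\alpha_r=-1$, and let $\alpha_1,\dots,\alpha_{r-1}$ range over the positive numbers with sum $1$. Since
$r\ge3$, the sum $\sum_ac_a/\alpha_a$ takes both signs on this connected set, so it vanishes at some $\alpha$.
With $\gamma_a=c_a/\alpha_a$, we have
\[
\sum_a\alpha_a=\sum_a\gamma_a=0,\qquad g=\sum_a\frac{\alpha_a\gamma_a}{w_a}.
\]
The vectors $\alpha$ and $\gamma$ are linearly independent, as $c_1c_2<0$. Choose a basis
$\mathbf 1,W_1,\dots,W_{s-1}$ of $\mathcal W=\{\alpha,\gamma\}^\perp$, and vectors $E,F\in\R^r$ with
\[
\langle\alpha,E\rangle=\langle\gamma,F\rangle=1,\qquad\langle\gamma,E\rangle=\langle\alpha,F\rangle=0.
\]
Every $f\in\R^r$ then satisfies
\begin{equation}\label{mod}
f\equiv\langle\alpha,f\rangle E+\langle\gamma,f\rangle F\pmod{\mathcal W}.
\end{equation}

Consider the compact set
\[
\Theta=\big\{(t,u,v):\ |t|\le1,\ \ u\in\alpha^\perp,\ \|u\|_\infty\le\tfrac18,\ \ v\in[\tfrac38,\tfrac58]^r\big\}.
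\]
Let $\pi_0$ be the uniform law on the pairs $(u,v)$ that satisfy these constraints and
$\langle\tau,v\rangle=0$. For $\epsilon\ge0$ and $(t,u,v)\in\Theta$, define
\begin{equation}\label{shift}
\sigma^2=\sum_aw_a(t)v_a,\qquad x=-\frac{\epsilon\sigma^2g(t)}{1+\epsilon\langle\gamma,u\rangle},\qquad
\tilde u=u+xE,
\end{equation}
and
\[
\vartheta_\epsilon(t,u,v)=(t,y,y')\in\R^{1+2r},\qquad y_a=w_a(t)\tilde u_a,\quad y'_a=w_a(t)(v_a+\tilde u_a^2).
\]
We take $\epsilon$ so small that $|\epsilon\langle\gamma,u\rangle|\le1/2$ and $\|\tilde u\|_\infty\le1/4$ on
$\Theta$. Let $\mathcal R_j$ be the space of polynomials of degree at most $j$ in $(t,y,y')$, and put
\[
\mathcal L(\Phi)=\frac12\int_{-1}^1\int\Phi(\vartheta_0(t,u,v))\,d\pi_0(u,v)\,dt.
\]

\begin{Lemma}\label{match}
There are $\epsilon>0$ and a probability measure $\pi$ on $\Theta$ such that
$\int\Phi\circ\vartheta_\epsilon\,d\pi=\mathcal L(\Phi)$ for all $\Phi\in\mathcal R_{2s+2}$.
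\end{Lemma}

\begin{proof}
\emph{Step 1: a divisibility fact.} Consider a polynomial
\begin{equation}\label{form}
f(t,y)=\sum_a\beta_ay_a\frac{\Omega(t)}{w_a(t)}-\beta_0\Omega(t),\qquad\beta_1,\dots,\beta_r\ne0.
\end{equation}
It has total degree $r$. It is irreducible, since it has degree one in $y$ and the polynomials $\Omega/w_a$
have no common root. Suppose that a polynomial $\Phi$, possibly with further variables, vanishes on a non-empty
relatively open part of $\{f=0,\ |t|<1\}$. Then $f$ divides $\Phi$. To see this, solve $f=0$ for $y_1$ and
substitute in $\Phi$. The resulting rational function vanishes on an open set, hence identically, and Gauss's
lemma gives the divisibility.

\emph{Step 2: an equation for the image of $\vartheta_\epsilon$.} Define two elements of $\mathcal R_r$ by
\[
f_0=\sum_a\alpha_ay_a\frac\Omega{w_a},\qquad
f_*=\zeta\sum_ay'_a+\sum_{a\ne b}\big(\alpha_a\gamma_by_ay_b-\alpha_a\gamma_ay_b^2\big)\frac\Omega{w_aw_b}.
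\]
At the point $\vartheta_\epsilon(t,u,v)$ we have $\tilde u_a=y_a/w_a$ and
$\sigma^2=\sum_ay'_a-\sum_ay_a^2/w_a$. Hence
\begin{equation}\label{values}
f_0=\Omega\,\langle\alpha,\tilde u\rangle,\qquad
f_*=\Omega\,\big(\langle\alpha,\tilde u\rangle\langle\gamma,\tilde u\rangle+\sigma^2g\big),
\end{equation}
because the terms $\alpha_a\gamma_ay_a^2/w_a^2$ cancel in the last bracket. Moreover
$\langle\alpha,\tilde u\rangle=x$ and $\langle\gamma,\tilde u\rangle=\langle\gamma,u\rangle$. So, by
(\ref{shift}), the polynomial $f_\epsilon=f_0+\epsilon f_*$ vanishes on $\vartheta_\epsilon(\Theta)$.

We also have
\begin{equation}\label{annih}
\mathcal L(f_\epsilon\Psi)=0\quad\text{for all }\Psi\in\mathcal R_s.
\end{equation}
Indeed, fix $(u,v)$ in the support of $\pi_0$. At $\vartheta_0(t,u,v)$, (\ref{values}) gives $f_0=0$ and
$f_*=\sigma^2\zeta(t)$. Here $\sigma^2$ does not depend on $t$, because $\langle\tau,v\rangle=0$. Since
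$\Psi(\vartheta_0(t,u,v))$ has degree at most $s$ in $t$, it is orthogonal to $\zeta$.

\emph{Step 3: separation.} Suppose that the conclusion fails for every small $\epsilon>0$. The functionals
$\Phi\mapsto\int\Phi\circ\vartheta_\epsilon\,d\pi$ on $\mathcal R_{2s+2}$ form a compact convex set that does
not contain $\mathcal L$. Separating them from $\mathcal L$ and subtracting a constant, we find
$\Phi_\epsilon\in\mathcal R_{2s+2}$ with
\[
\Phi_\epsilon\circ\vartheta_\epsilon\ge0\text{ on }\Theta,\qquad\mathcal L(\Phi_\epsilon)<0.
\]
By Step 2, these properties are unchanged if we add an element of
$f_\epsilon\mathcal R_s\subset\mathcal R_{2s+2}$. For a fixed inner product on $\mathcal R_{2s+2}$, we may thus
take $\Phi_\epsilon$ orthogonal to $f_\epsilon\mathcal R_s$ and of norm one. Along a sequence $\epsilon\to0$
these polynomials converge to some $\Phi$ with
\begin{equation}\label{limit}
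\Phi\ne0,\qquad\Phi\perp f_0\mathcal R_s,\qquad\Phi\circ\vartheta_0\ge0\text{ on }\Theta,\qquad\mathcal L(\Phi)\le0.
\end{equation}
The last two properties force $\Phi\circ\vartheta_0=0$ on $\Theta\cap\{\langle\tau,v\rangle=0\}$.

\emph{Step 4: contradiction.} Fix $u\in\alpha^\perp$ with $\|u\|_\infty\le1/8$, and put
\[
\Phi_u(t,y')=\Phi\big(t,(w_a(t)u_a)_a,y'\big),\qquad v_a=\frac{y'_a}{w_a(t)}-u_a^2,\qquad
f(t,y')=\Omega(t)\langle\tau,v\rangle .
\]
The polynomial $\Phi_u$ has degree at most $2s+2=2r-2$, and $f$ has the form (\ref{form}). Let $O$ be the open
set of the $(t,y')$ with $|t|<1$ and $v\in(3/8,5/8)^r$. On $O$, the polynomial $\Phi_u$ is non-negative and
vanishes where $f=0$. Such points exist, for instance those with $v=(1/2,\dots,1/2)$. By Step 1,
$\Phi_u=f\Psi$ for some polynomial $\Psi$.

The function $f$ changes sign at each of its zeros in $O$, so $\Psi$ also vanishes at these zeros. By Step 1
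again, $f^2$ divides $\Phi_u$. As $f^2$ has degree $2r$, we conclude that $\Phi_u=0$. Letting $u$ vary, we see
that $\Phi$ vanishes on a non-empty relatively open part of $\{f_0=0,\ |t|<1\}$. Step 1 then gives
$\Phi\in f_0\mathcal R_s$, which contradicts (\ref{limit}).
\end{proof}

We now turn this identity into laws for one cell with two groups. The \emph{slopes} of such a law are the
coefficients of $X$ in the best affine predictor of $\ind_{\{Z=1\}}$. Put $K_j=\{1,\dots,s-1,j\}$ and
\[
\cK=\{K_s,\dots,K_p\}\ \text{ if }p>s,\qquad\cK=\big\{\{1,\dots,s-1\},K_s\big\}\ \text{ if }p=s.
\]
For a prior $\Pi$ on laws $Q$, write $\Pi^{(N)}=\int Q^{\otimes N}d\Pi(Q)$.

\begin{Lemma}\label{cells}
There are positive constants $\kappa_1,c_0,C_0$ with the following property. For each $p\ge s$ there are a
finite set $\mathcal O$, a map $(X,Z):\mathcal O\to[-\kappa_1,\kappa_1]^p\times\{1,2\}$, a compact family
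$\mathcal Q$ of laws on $\mathcal O$, and priors $\Pi_0$ and $\Pi_K$ $(K\in\cK)$ on $\mathcal Q$ such that:
\begin{enumerate}
\item[(a)] each law in $\mathcal Q$ satisfies (A1) with $\kappa=\kappa_1$, and $P(Z=1|X)\in[1/4,3/4]$;
\item[(b)] all slopes vanish under $\Pi_0$, and the slopes outside $K$ vanish under $\Pi_K$;
\item[(c)] with $\Pi_K$-probability at least $2c_0$, all squared slopes in $K$ are at least $c_0$;
\item[(d)] $\Pi_K^{(N)}$ does not depend on $K$ when $N<k_*$;
\item[(e)] $\Pi_K^{(N)}\le C_0^N\,\Pi_0^{(N)}$ for all $N$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $A\in\{1,\dots,r\}$ have law $w(t)$, and regard vectors of $\R^r$ as functions of $A$. Put
$X^{(i)}=W_i(A)$ for $i<s$. Under $\Pi_0$ we take $t=0$, and $Z$ is uniform on $\{1,2\}$ and independent of
the other variables. Under $\Pi_K$, the conditional probability of $Z=1$ given all the other variables is
\begin{equation}\label{label}
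\frac12+\eta\Big(E(A)+b\sum_{i<s}W_i(A)\Big),
\end{equation}
where the constants $b$ and $\eta$ are chosen below. Let $R_0=\alpha_A/w_A(t)$ and
$\bar g=\sum_a\alpha_a^2/w_a(t)>0$. Then $\E(R_0f(A))=\langle\alpha,f\rangle$ for all $f$, and (\ref{mod})
gives
\begin{equation}\label{res0}
R_0\equiv\bar gE(A)+gF(A),
\end{equation}
where $\equiv$ now means equality up to an affine function of $X^{(1)},\dots,X^{(s-1)}$.

\emph{The case $p=s$.} Put $X^{(s)}=F(A)$, and let $\mathcal O$ be the range of $(A,Z)$. The variable $R_0$ is
orthogonal to the constants and to $X$. By (\ref{res0}), the coefficient of $X^{(s)}$ in the regression of
$E(A)$ on $X$ is $-g/\bar g$, which vanishes exactly when $\zeta(t)=0$. For $K=K_s$, draw $t$ uniformly on
$[-1,1]$. For $K=\{1,\dots,s-1\}$, draw it from the Gauss--Legendre probability measure on the $s+1$ roots of
$\zeta$. These two laws have the same moments up to order $2s+1=k_*-1$. Since the law of $(A,Z)$ is affine in
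$t$, (d) follows. Property (e) holds for any $C_0\ge2r$.

\emph{The case $p>s$.} Take $\epsilon$ and $\pi$ from Lemma \ref{match}. Put
\[
X^{(l)}=F(A)+\epsilon\xi_l\qquad(s\le l\le p),
\]
where $\xi_s,\dots,\xi_p\in\{-1,0,1\}$ are independent given $A$. Let $\mathcal O$ be the range of
$(A,\xi_s,\dots,\xi_p,Z)$. We say that $\xi_l$ has parameters $(u,v)$ if, given $A=a$, it has mean $u_a$ and
variance $v_a$. It then takes the values $\pm1$ with probabilities $(v_a+u_a^2\pm u_a)/2$. When $|u_a|\le1/4$
and $3/8\le v_a\le5/8$, all three probabilities are at least $1/16$.

Under $\Pi_0$, the parameters of all the $\xi_l$ are drawn independently from $\pi_0$. Under $\Pi_{K_j}$, we
draw $(t,u,v)$ from $\pi$ and give $\xi_j$ the parameters $(\tilde u,v)$ of (\ref{shift}). Independently of
this, the parameters of the $\xi_l$ with $l\ne j$ are drawn independently from $\pi_0$.

Fix a law drawn from $\Pi_{K_j}$, and put
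\[
R=R_0-\frac x{\sigma^2}\big(\xi_j-\tilde u(A)\big).
\]
This variable is orthogonal to $f(A)$ for every $f\in\alpha^\perp$. It is orthogonal to $\xi_l$ for $l\ne j$,
since the conditional mean of $\xi_l$ lies in $\alpha^\perp$. Finally,
$\E(R\xi_j)=\langle\alpha,\tilde u\rangle-x=0$. So $R$ is orthogonal to the constants and to $X$. By
(\ref{mod}), (\ref{shift}) and (\ref{res0}),
\[
R\equiv\Big(\bar g+\frac{x^2}{\sigma^2}\Big)E(A)+\Big(g+\frac{x\langle\gamma,u\rangle}{\sigma^2}\Big)F(A)
-\frac x{\sigma^2}\xi_j
=\Big(\bar g+\frac{x^2}{\sigma^2}\Big)E(A)+\frac g{1+\epsilon\langle\gamma,u\rangle}X^{(j)}.
\]
Therefore the regression of $E(A)$ on $X$ involves only the variables in $K_j$. Its coefficient on $X^{(j)}$
is at least a constant times $|\zeta(t)|$ in absolute value. As $\zeta^2\in\mathcal R_{2s+2}$, we have
$\int\zeta^2d\pi=\mathcal L(\zeta^2)>0$, so $\zeta(t)\ne0$ with positive probability.

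For (d), fix the values $\mathbf a=(a_1,\dots,a_N)$ of $A$, $\mathbf z$ of $Z$ and $\boldsymbol\xi_l$ of
$\xi_l$ in a sample of size $N$. Let $\omega(\boldsymbol\xi|\mathbf a)$ be the conditional probability of a
sequence $\boldsymbol\xi$ given $\mathbf a$, averaged over parameters drawn from $\pi_0$. The
$\Pi_{K_j}^{(N)}$-probability of the sample is
\begin{equation}\label{factor}
P(\mathbf z|\mathbf a)\ \prod_{l\ne j}\omega(\boldsymbol\xi_l|\mathbf a)
\int P(\mathbf a,\boldsymbol\xi_j\,|\,t,u,v)\,d\pi .
\end{equation}
Given $(t,u,v)$, we have $P(A=a,\xi_j=\pm1)=(y'_a\pm y_a)/2$ and $P(A=a,\xi_j=0)=w_a(t)-y'_a$. So the
integrand is $\Phi\circ\vartheta_\epsilon$, where $\Phi\in\mathcal R_N$ is a product of $N$ such affine
functions. If $N\le2s+2=k_*-1$, Lemma \ref{match} shows that the integral equals
\[
\mathcal L(\Phi)=\omega(\boldsymbol\xi_j|\mathbf a)\cdot\frac12\int_{-1}^1\prod_{i=1}^Nw_{a_i}(t)\,dt.
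\]
Hence (\ref{factor}) does not depend on $j$. For every $N$, the $\Pi_0^{(N)}$-probability of the sample is
$(2r)^{-N}\prod_l\omega(\boldsymbol\xi_l|\mathbf a)$, and $\omega\ge16^{-N}$. Comparison with (\ref{factor})
gives (e) with $C_0=32r$.

\emph{Properties (a)--(c).} In both cases, the coefficients of $X^{(1)},\dots,X^{(s-1)}$ in the regression of
$E(A)$ are continuous functions of $t$, or of $(t,u,v)$, on a compact set. Take $b$ larger by $1$ than a bound
for their absolute values, and then $\eta>0$ so small that (\ref{label}) lies in $[1/4,3/4]$. This gives (b)
and (c).

Let $\mathcal Q$ consist of the laws obtained as all the parameters range over their compact domains. The
covariance matrix of $X$ is positive definite under each of them. For $p=s$, this holds because
$\mathbf 1,W_1,\dots,W_{s-1},F$ are linearly independent. For $p>s$, conditioning on $A$ shows that a constant
linear combination cannot involve $X^{(s)},\dots,X^{(p)}$, and then it cannot involve the other variables
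either. A principal submatrix of order at most $2s+1$ depends continuously on $t$ and on the parameters of at
most $2s+1$ of the $\xi_l$. These range over a compact set that does not depend on $p$, so (A1) holds with a
constant $\kappa_1$. We enlarge $\kappa_1$ so that it also bounds the coordinates of $X$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

Put $L=\log(2p/\delta)$. All the laws below have two groups, and we bound $\theta_j$ from below by the
weighted sum of the squared slopes of $\ind_{\{Z=1\}}$. If $q>2$, replace the label $2$ by an independent
uniform label in $\{2,\dots,q\}$ before applying the given rule. This changes neither $I_1$ nor these slopes,
so the argument covers every $q$.

\emph{Step 1: a testing inequality.} Let $\mathbb P_K$ $(K\in\cK)$ be probability measures. Suppose that a
randomized rule returns $K$ with $\mathbb P_K$-probability at least $1-4\delta/3\ge2/3$ for each $K$. Fix
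$K'$. Some $K\ne K'$ is returned with $\mathbb P_{K'}$-probability at most $4\delta/(3(|\cK|-1))$. By the
Cauchy--Schwarz inequality,
\[
1+\chi^2(\mathbb P_K,\mathbb P_{K'})\ge\frac{|\cK|-1}{3\delta}\ge\max\Big\{\frac43,\ \frac p{3(s+1)\delta}\Big\}.
\]
Hence, for a constant $c_1>0$,
\begin{equation}\label{test}
\max_{K,K'}\log\big(1+\chi^2(\mathbb P_K,\mathbb P_{K'})\big)\ge c_1L.
\end{equation}

\emph{Step 2: the term $n\theta$.} Let $U$ be uniform, let $X$ be uniform on $[-1,1]^p$ and independent of
$U$, and let $P(Z=1|X,U)=1/2+\sqrt\theta\sum_{j\in K}X^{(j)}$. If $\kappa_0\ge3$ and $\theta_0\le(4s)^{-2}$,
this law belongs to the class and has $I_1=K$. For $K,K'\in\cK$, the $\chi^2$ divergence for one observation
is at most $4\theta\cdot16/3\le22\theta$. By (\ref{test}),
\begin{equation}\label{first}
n\theta\ge c_1L/22.
\end{equation}
Put $a=16/c_0^2$. Let $B\ge a$ be a large constant, and require $\theta_0\le1/B$. If $M\le Bn\theta$, then
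$\cJ\ge B^{1-2k_*}n\theta$, and the theorem follows from (\ref{first}). So we assume that $M>Bn\theta$, which
gives
\begin{equation}\label{large}
H\ge Bn\theta\ge Bc_1L/22 .
\end{equation}

\emph{Step 3: passing from densities to the laws of Lemma \ref{cells}.} Call a law \emph{good} if its
conditional law in each cell belongs to $\mathcal Q$, if $|I_1|\le s$, and if each $j\in I_1$ has a weighted
sum of squared slopes at least $\theta$. We claim that some randomized rule has error probability at most
$7\delta/6$ under every good law.

Let $X'=X+\varrho Y$, where $0<\varrho\le1$ and $Y$ is independent and uniform on $[-1,1]^p$. In cell $m$, let
$\beta$ and $\beta'$ be the vectors of slopes of $\ind_{\{Z=1\}}$ on $X$ and on $X'$. Define a label $Z'$ by
\[
P(Z'=1|X,Y,U=m)=P(Z=1|X,U=m)+\langle\beta-\beta',X'-\mu_m\rangle .
\]
As $\varrho\to0$, we have $\beta'\to\beta$ uniformly on the compact family $\mathcal Q$. So, for small
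$\varrho$, the label $Z'$ is well defined, and the laws of $(X',U,Z')$ and $(X',U,Z)$ are within $\delta/(6n)$
in total variation. The slopes of $\ind_{\{Z'=1\}}$ on $X'$ are exactly $\beta$, and $X'$ has a density. If
$\kappa_0\ge(2\kappa_1+1)^2$, the law of $(X',U,Z')$ therefore belongs to $\cP(s,\kappa,\theta)$, with the
same set $I_1$. Adding the noise $\varrho Y$ to the data and applying the given rule proves the claim.

\emph{Step 4: heavy and light cells.} Put $\varpi=H/(2M)\le1/2$ and $\nu=an\theta/M\le1$. For $K\in\cK$,
generate the cells $m<M$ independently as follows.
\begin{itemize}
\item With probability $\varpi$ the cell is heavy. It has weight $1$, and its law is drawn from $\Pi_0$.
\item Otherwise it is light. It has weight $\nu$, and its law is drawn from $\Pi_K$.
\end{itemize}
Cell $M$ has weight $2n$ and an independent law drawn from $\Pi_0$. The $p_m$ are proportional to the weights.
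In each cell we observe an independent Poisson number of points of $\mathcal O$, with mean equal to the
weight. Let $\mathbb P_K$ be the resulting law of the data. Given the weights and the cell laws, the data in
random order form an i.i.d.\ sample, whose size is Poisson with mean at least $2n$.

By Chernoff's bounds, the following three statements hold outside an event of probability at most
$e^{-n/4}+e^{-n/6}+e^{-c_0(M-1)/8}$:
\begin{itemize}
\item there are at least $n$ observations;
\item there are at most $n$ heavy cells;
\item at least $c_0(M-1)/2$ cells are light and satisfy the event in Lemma \ref{cells}(c).
\end{itemize}
By (\ref{large}), if $B$ is large enough, this probability is at most $\delta/6$ and $M\ge2$. When the three
statements hold, the total weight is at most $3n+an\theta\le4n$. For each $j\in K$, the weighted sum of
squared slopes is then at least
\[
\frac{c_0M}4\cdot\frac\nu{4n}\cdot c_0=\theta .
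\]
So the law is good and $I_1=K$. The rule of Step 3, applied to the first $n$ observations, thus returns $K$
with $\mathbb P_K$-probability at least $1-4\delta/3$. Hence (\ref{test}) holds.

\emph{Step 5: the divergence.} Under $\mathbb P_K$ the cells are independent, and the law of cell $M$ does not
depend on $K$. Any other cell yields a given sequence $o\in\mathcal O^N$ with probability
\[
\varpi\frac{e^{-1}}{N!}\Pi_0^{(N)}(o)+(1-\varpi)\frac{e^{-\nu}\nu^N}{N!}\Pi_K^{(N)}(o).
\]
By Lemma \ref{cells}(d) and (e), the $\chi^2$ divergence between $K$ and $K'$ for one cell is at most
\[
\sum_{N\ge k_*}\frac{(\nu^NC_0^N/N!)^2}{\varpi e^{-1}/N!}\le\frac{e^{1+C_0^2}\,\nu^{2k_*}}\varpi .
\]
Summing over the cells and using (\ref{test}), we obtain
\[
c_1L\le\frac{Me^{1+C_0^2}\,\nu^{2k_*}}\varpi=2e^{1+C_0^2}a^{2k_*}\,\frac{(n\theta)^{2k_*}}{M^{2k_*-2}H}.
\]
Together with (\ref{first}), this gives $\cJ\ge c_sL$. \qed

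\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood
estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 273--325.
\item Canonne, C. L., Diakonikolas, I., Kane, D. M. and Stewart, A. (2018). Testing conditional independence of
discrete distributions. arXiv:1711.11560.
\item Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 1148--1185.
\item Daudin, J. J. (1986). Selection of variables in mixed-variable discriminant analysis.
\emph{Biometrics} 42, 473--481.
\item Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators.
\emph{Ann. Statist.} 44, 2695--2725.
\item Gaynanova, I. and Kolar, M. (2015). Optimal variable selection in multi-group sparse discriminant
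analysis. \emph{Electron. J. Stat.} 9; arXiv:1411.6311.
\item Jiang, B., Leng, C., Wang, C., Yang, Z. and Yu, X. (2021). Linear discriminant analysis with
high-dimensional mixed variables. arXiv:2112.07145.
\item Joly, E. and Lugosi, G. (2016). Robust estimation of U-statistics. \emph{Stochastic Process. Appl.} 126,
3760--3773.
\item Krzanowski, W. J. (1975). Discrimination and classification using both binary and continuous variables.
\emph{J. Amer. Statist. Assoc.} 70, 782--790.
\item Mahat, N. I., Krzanowski, W. J. and Hernandez, A. (2007). Variable selection in discriminant analysis
based on the location model for mixed variables. \emph{Adv. Data Anal. Classif.} 1, 105--122.
\item Mbina Mbina, A., Nkiet, G. M. and Eyi-Obiang, F. (2017). Variable selection in discriminant analysis for
mixed variables and several groups. arXiv:1703.04517.
\item Nkiet, G. M. (2012). Direct variable selection for discrimination among several groups.
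\emph{J. Multivariate Anal.} 105, 151--163.
\item Olkin, I. and Tate, R. F. (1961). Multivariate correlation models with mixed discrete and continuous
variables. \emph{Ann. Math. Statist.} 32, 448--465.
\item Pronzato, L., Wynn, H. and Zhigljavsky, A. (2017). Extended generalised variances, with applications.
\emph{Bernoulli} 23; arXiv:1411.6428.
\item Ramesh, L., Murthy, C. R. and Tyagi, H. (2021). Phase transitions for support recovery from Gaussian
linear measurements. arXiv:2102.00235.
\item Wang, Z. and Honorio, J. (2020). The sample complexity of meta sparse regression. arXiv:2002.09587.
\item Wu, Y. and Yang, P. (2020). Polynomial methods in statistical inference: theory and practice.
\emph{Found. Trends Commun. Inf. Theory} 17, 402--586.
\end{list}

\end{document}
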